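# Sample-Optimal Calibrated Value-Aware Model Learning with Probabilistic Environment Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-aware losses such as IterVAML and MuZero judge an environment model by the values it predicts. Voelcker et al. (2025) showed that these losses are uncalibrated when computed from samples of a stochastic model, and that a variance correction, CVAML, restores calibration in expectation. In this paper, we determine how many samples calibrated model learning needs. For finite model classes, we prove upper and lower bounds on environment and model rollouts that match up to universal constants, for every level of bounded environment and model noise. The bounds show that CVAML can be polynomially suboptimal, as can every method that draws a fixed number of rollouts per state. We therefore introduce a calibrated loss that decides sequentially when to stop sampling. With $n$ data points from a deterministic environment and $O(\log n)$ model rollouts per data point on average, it reaches error $O(1/n)$. Any fixed-sample method with that budget has worst-case error $\Omega(1/(\sqrt n\log n))$.

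## 1 Introduction

A model-based reinforcement learning agent uses its model to estimate values. Value-aware model learning (VAML) (Farahmand et al., 2017) trains the model for this purpose, by comparing values along model rollouts with values observed in the environment. IterVAML (Farahmand, 2018) and MuZero (Schrittwieser et al., 2020) are the best-known examples.

Voelcker et al. (2025) place both losses in one family, $(m,b)$-VAML. Their main result is that its sample-based members are uncalibrated for stochastic models, because they also penalize the model's variance. Subtracting an estimate of that variance gives a calibrated loss, CVAML.

These statements concern expected losses. An agent minimizes an empirical loss, and the sampling noise of a stochastic model persists even when its mean prediction is perfect. Calibration alone therefore does not say how quickly a correct model is found.

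**Research question:** We ask two questions. (a) How many environment rollouts and model rollouts are needed to find a model with VAML error at most $\varepsilon$? (b) Does the variance correction achieve this, or is there a better calibrated loss?

**Contributions:** Our main result answers (a) up to universal constants. Suppose there are $M$ candidate models, one of which has zero error, and let $\sigma$ and $s$ bound the noise of the environment and of the models. Then

$$
\Theta\!\left(\frac{\log M}{\varepsilon}\right)\ \text{environment rollouts and}\quad
\Theta\!\left(\Big[\frac1\varepsilon+\frac{s^2}{\varepsilon}\log\Big(e+\frac{s^2}{\varepsilon}\Big)+\frac{\sigma^2s^2}{\varepsilon^2}\Big]\log M\right)\ \text{rollouts per model}
$$

are necessary and sufficient. The lower bounds hold for all adaptive procedures.

For (b), we show that CVAML is optimal among fixed-sample methods, but that for all such methods the middle term becomes $s^2/\varepsilon^{3/2}$. We close the gap with a new sequential loss. It has the same expectation as CVAML, and its variance is small wherever the model's mean prediction is close to the target.

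## 2 Background

**Reinforcement Learning:** We fix a policy in a Markov decision process (MDP) with reward $r$ and discount $\gamma\in[0,1)$, and leave actions implicit. An *environment rollout* starts at $x\sim\rho$ and visits $x^{(1)},x^{(2)},\dots$. For a depth $m\ge1$ and a bootstrap length $b\ge0$, it yields the target

$$
G=\sum_{t=0}^{b-1}\gamma^t r(x^{(m+t)})+\gamma^bV_{\rm tar}(x^{(m+b)}),\qquad \mu(x)=\mathbb E[G\mid x].
$$

**Model-based RL:** A *candidate* $f=(\hat p,\hat V)$ consists of a model and a value function. A *model rollout* from $x$ yields $Y=\hat V(\hat x^{(m)})$, with mean $\mu_f(x)$. Every rollout uses fresh randomness. The learner can sample a model, but cannot read its transition probabilities or control its random seed.

We normalize so that $G,Y\in[0,1]$. The class $\mathcal F$ contains $M\ge2$ candidates. Logarithms are natural.

## 3 Value-Aware Model Learning from samples

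### 3.1 The target loss and its surrogates

The target loss is

$$
\mathcal L(f)=\mathbb E_{x\sim\rho}\big[(\mu_f(x)-\mu(x))^2\big].
$$

For $b=0$ and $\hat V=V_{\rm tar}$, this is the IterVAML loss.

Given $k$ model rollouts with average $\bar Y$, the $(m,b)$-VAML surrogate is $(\bar Y-G)^2$. Its expectation contains the unwanted term $\mathbb E[\operatorname{Var}(Y\mid x)]/k$. For $k\ge2$, CVAML removes this term:

$$
\hat{\mathcal L}^k_{\rm CVAML}=(\bar Y-G)^2-\frac{\sum_i(Y_i-\bar Y)^2}{k(k-1)}=\frac1{k(k-1)}\sum_{i\ne j}(Y_i-G)(Y_j-G).\tag{1}
$$

We normalize the correction to have conditional mean $\operatorname{Var}(Y\mid x)/k$, as in the proof of Proposition 3 of Voelcker et al. (2025). The expectation of (1) is $\mathcal L(f)+\mathbb E(G-\mu(x))^2$. It therefore has the same minimizers as $\mathcal L$ over every class, so it is calibrated.

### 3.2 Calibration with finitely many samples

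A *procedure with budget $(n,N)$* receives $n$ independent environment rollouts, draws at most $N$ rollouts from each candidate, and returns a candidate $\hat f$. It may randomize, inspect entire rollouts, and choose the candidate and start state of each model rollout adaptively.

A *fixed-sample procedure* draws exactly $k$ rollouts from each candidate at each of the $n$ observed start states, so $N=nk$. It may process them in any way. Minimizing $(m,b)$-VAML or CVAML is a fixed-sample procedure.

**Definition 1 (Accurate procedures).** An instance has *noise* $(\sigma,s)\in[0,1]^2$ if $|G-\mu(x)|\le\sigma$ and $|Y-\mu_f(x)|\le s$ almost surely, for all $x$ and $f$. It is *realizable* if some candidate has $\mathcal L(f)=0$. Given $M,\sigma,s$, a procedure is *$\varepsilon$-accurate* if $\mathcal L(\hat f)\le\varepsilon$ with probability at least $3/4$ on every realizable instance with these parameters.

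Realizability only asks for a model with the correct mean value. That model can be stochastic in a deterministic environment. This is the relevant case when the architecture has unavoidable sampling noise.

## 4 Analysis of calibrated losses with stochastic models

Table 1 summarizes the four extreme cases of our results.

| Model | Environment | Environment rollouts | Rollouts per model: CVAML, or best fixed-sample method | Rollouts per model: optimal |
|---|---|---|---|---|
| Det. ($s=0$) | Det. ($\sigma=0$) | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| Stoch. ($s=1$) | Det. ($\sigma=0$) | $\varepsilon^{-1}$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-1}\log(1/\varepsilon)$ |
| Det. ($s=0$) | Stoch. ($\sigma=1$) | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| Stoch. ($s=1$) | Stoch. ($\sigma=1$) | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |

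*Table 1. Cost of reaching error $\varepsilon$. Each entry, multiplied by $\log M$, is tight up to a universal constant.*

### 4.1 A sequential calibrated loss

Fix an environment rollout and put $d=\mu_f(x)-G$. With two samples, CVAML multiplies two independent estimates of $d$. The product can have constant variance even when $d=0$. We reduce this variance by sampling further, until we can recognize outcomes whose contributions cancel in expectation. We replace those outcomes by zero.

**Definition 2 (Sequential VAML).** Fix an integer cutoff $T\ge1$ and put $\Lambda=\log(2T^2)$. Convert each model rollout $Y$ into a random sign that equals $+1$ with probability $(1+Y-G)/2$.

At step $t$, draw two such signs $\xi_t,\xi'_t$, and let $S_t=\sum_{i\le t}\xi_i$ and $S'_t=\sum_{i\le t}\xi'_i$. Stop at the first step $t=\tau\ge1$ at which

$$
S_tS'_t=0,\qquad\text{or}\qquad |S_t|\ge\sqrt{8\Lambda t},\qquad\text{or}\qquad t=T.
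$$

The *Sequential VAML* (SVAML) loss is $Z=\operatorname{sign}(S_\tau S'_\tau)\in\{-1,0,1\}$.

**Proposition 1.** *For every candidate and every environment rollout,*

$$
\mathbb E[Z\mid x,G]=d^2,\qquad \mathbb E[Z^2\mid x,G]\le 2d^2+\frac2T,\qquad \mathbb E[2\tau\mid x,G]\le74\log(eT).
$$

*In particular, $\mathbb EZ=\mathcal L(f)+\mathbb E(G-\mu(x))^2$, and SVAML is calibrated for every $T$.*

The proof is in Appendix A.1. Stopping causes no bias because a walk that returns to zero is exactly as likely as its mirror image, whatever its drift.

At $d=0$, the variance of CVAML decreases like $k^{-2}$. The variance of SVAML decreases exponentially in its expected number of rollouts.

### 4.2 Learning rates

The variance bound gives a fast learning rate. The next result needs neither realizability nor knowledge of the noise levels.

**Proposition 2.** *Suppose $\mathbb E(G-\mu(x))^2\le\sigma^2$, and $\operatorname{Var}(Y\mid x)\le s^2\le1$ for all candidates. Let $\delta\in(0,1)$, $L=\log(2M/\delta)$ and $\mathcal L^*=\min_{f\in\mathcal F}\mathcal L(f)$. Each of the following holds with probability at least $1-\delta$.*

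*(a) Any minimizer of the empirical CVAML loss satisfies*

$$
\mathcal L(\hat f)\le3\mathcal L^*+\frac{32L}n+12\Big(\frac{\sigma s}{\sqrt k}+\frac{s^2}k\Big)\sqrt{\frac Ln}.
$$

*(b) Any minimizer of the empirical SVAML loss, with $T=n$ and $R$ independent runs averaged per environment rollout, satisfies*

$$
\mathcal L(\hat f)\le3\mathcal L^*+\frac{40L}n+8\sigma\sqrt{\frac L{nR}}.
$$

The proof is in Appendix A.2. In a deterministic environment, a single SVAML run per data point gives $\mathcal L(\hat f)\le3\mathcal L^*+40L/n$, however noisy the models are.

### 4.3 Optimal sample complexity

We now state the main result. Let

$$
\Phi=\frac1\varepsilon+\frac{s^2}\varepsilon\log\Big(e+\frac{s^2}\varepsilon\Big)+\frac{\sigma^2s^2}{\varepsilon^2}.
$$

**Proposition 3 (Main result).** *There are universal constants $c,C>0$ such that the following hold for all $m\ge1$, $b\ge0$, $M\ge2$, $0<\varepsilon\le1/64$ and $\sigma,s\in[0,1]$.*

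*(a) There is an $\varepsilon$-accurate procedure with $n\le C\varepsilon^{-1}\log M$ and $N\le C\Phi\log M$.*

*(b) Every $\varepsilon$-accurate procedure has $n\ge c\varepsilon^{-1}\log M$ and $N\ge c\Phi\log M$.*

The proofs are in Appendices A.3 and A.4. Both minimal budgets are attained together, and a surplus in one cannot reduce the order of the other.

The procedure has one stage for each term of $\Phi$. Single rollouts reveal errors that exceed all noise. SVAML detects errors that exceed the environment noise but are hidden by the model noise. Averages of many rollouts resolve the remaining errors.

The logarithm is necessary because a model can be badly wrong at a few states, slightly wrong at many, or anything in between. We show that no sampling rule can examine all these scales for the price of one.

### 4.4 Limits of fixed-sample losses

**Proposition 4.** *Consider the parameter range of Proposition 3.*

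*(a) For every fixed-sample procedure with $k=1$ and every $\eta>0$, there is an instance with noise $(1,1)$ on which it returns a candidate of loss $1/4$ with probability at least $1-1/M-\eta$. This holds for every $n$, with the true transition kernel among the candidates.*

*(b) If $s^2\ge64\varepsilon$, every $\varepsilon$-accurate fixed-sample procedure has*

$$
nk^2\ge\frac{s^4\log M}{312\,\varepsilon^2}.
$$

*(c) The smallest budget $N=nk$ of an $\varepsilon$-accurate fixed-sample procedure is*

$$
\Theta\!\left(\Big[\frac1\varepsilon+\frac{s^2}{\varepsilon^{3/2}}+\frac{\sigma^2s^2}{\varepsilon^2}\Big]\log M\right),
$$

*and minimizing CVAML attains this order.*

The proof is in Appendix A.4. Part (a) shows that the failure of single-sample $(m,b)$-VAML is shared by every single-sample procedure. Part (b) holds even for $\sigma=0$. For $s=1$ and $k=O(\log n)$, it limits every fixed-sample procedure to error $\Omega(1/(\sqrt n\log n))$, while SVAML reaches $O(1/n)$ for fixed $M$.

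### 4.5 Discussion of theoretical results

Comparing Propositions 3 and 4 shows that fixed-sample losses are suboptimal in order exactly when $\sigma^2\ll\sqrt\varepsilon\ll s^2$. In particular, CVAML is optimal whenever $s\le\sigma$.

Our upper bounds also cover joint selection of a model and per-state values. Draw the rollout depth uniformly from $\{0,\dots,m\}$ and treat it as part of $x$. The proofs apply unchanged, and $\mathcal L$ becomes an average over depths whose depth-zero term is the squared per-state error against the $b$-step Bellman target. As Voelcker et al. (2025) observe, this term is needed because the other depths constrain only averages of values.

> **Insight 1 (Choosing a calibrated loss).** The variance correction is sample-optimal when the models are no noisier than the environment. For noisy models in a nearly deterministic environment, the number of rollouts should adapt to their outcomes.

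## 5 Related work

**VAML and MuZero:** The closest work is Voelcker et al. (2025), whose calibration results we strengthen. Farahmand (2018) gives a finite-sample analysis of IterVAML in which model expectations are evaluated exactly. Jiang (2024) exhibits failures of MuZero-style losses in stochastic environments. Liu et al. (2025) study selection among finitely many models for off-policy evaluation. We are not aware of earlier matching bounds on the number of model rollouts.

**Losses for models that can only be sampled:** Variance corrections of the form (1) appear in simulated nonlinear least squares (Laffont et al., 1995) and in fair ensemble scores (Ferro, 2014). Frongillo et al. (2022) characterize sample-based proper losses for discrete distributions and show that one model sample cannot give a strictly proper loss. They also use Poisson sample sizes, drawn independently of the outcomes, to implement additional losses. We use outcome-dependent stopping to reduce the variance of a given loss.

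**Sequential sampling:** Exploiting equally likely coin sequences goes back to von Neumann (1951). Unbiased estimation by counting stopped paths goes back to Girshick et al. (1946), and Bernoulli factories address related simulation problems (Nacu & Peres, 2005). The estimator closest in spirit to ours is the triangular walk of Lee & Valiant (2021), which abandons most coins early when estimating a mixture proportion. Jamieson et al. (2016) separate adaptive from fixed-sample strategies for finding a biased coin. Dividing effort across unknown scales is known as Levin's work investment strategy (Goldreich, 2014).

**Statistical tools:** Deriving fast rates from a variance bound is standard (Bartlett & Mendelson, 2006). The last stage of our procedure uses an offset argument as in Liang et al. (2015). Fano's method and random-sign alternatives are also standard (Tsybakov, 2009).

## 6 Conclusions

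We determine the sample complexity of calibrated value-aware model learning over finite classes, for all levels of bounded model and environment noise. The variance correction is the best fixed-sample method. A sequential loss improves on it by a polynomial factor for noisy models in nearly deterministic environments.

Our results are worst-case statements about selecting among models that can only be sampled. They do not cover gradient-based training or learners with access to a model's internals. We have not optimized the constants or evaluated SVAML empirically.

## References

- Bartlett, P. and Mendelson, S. Empirical minimization. *Probability Theory and Related Fields*, 2006.
- Farahmand, A. Iterative value-aware model learning. *NeurIPS*, 2018.
- Farahmand, A., Barreto, A., and Nikovski, D. Value-aware loss function for model-based reinforcement learning. *AISTATS*, 2017.
- Ferro, C. Fair scores for ensemble forecasts. *Quarterly Journal of the Royal Meteorological Society*, 2014.
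- Frongillo, R., Kimpara, D., and Waggoner, B. Proper losses for discrete generative models. arXiv:2211.03761, 2022.
- Girshick, M., Mosteller, F., and Savage, L. Unbiased estimates for certain binomial sampling problems with applications. *Annals of Mathematical Statistics*, 1946.
- Goldreich, O. On multiple input problems in property testing. *APPROX/RANDOM*, 2014.
- Jamieson, K., Haas, D., and Recht, B. On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037, 2016.
- Jiang, N. A note on loss functions and error compounding in model-based reinforcement learning. arXiv:2404.09946, 2024.
- Laffont, J.-J., Ossard, H., and Vuong, Q. Econometrics of first-price auctions. *Econometrica*, 1995.
- Lee, J. and Valiant, P. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.
- Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.
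- Liu, P., Zhao, L., Agarwal, S., Liu, J., Huang, A., Amortila, P., and Jiang, N. Model selection for off-policy evaluation: New algorithms and experimental protocol. *NeurIPS*, 2025.
- Nacu, Ş. and Peres, Y. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.
- Schrittwieser, J. et al. Mastering Atari, Go, chess and shogi by planning with a learned model. *Nature*, 2020.
- Tsybakov, A. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Voelcker, C., Pedan, A., Ahmadian, A., Abachi, R., Gilitschenski, I., and Farahmand, A. Calibrated value-aware model learning with probabilistic environment models. *ICML*, 2025. arXiv:2505.22772.
- von Neumann, J. Various techniques used in connection with random digits. *NBS Applied Mathematics Series* 12, 1951.

## A Proofs

### A.1 Main propositions: Section 4.1

#### Helper lemma

Call $|S_t|\ge\sqrt{8\Lambda t}$ the *boundary condition*, and read $1/d^2$ as $\infty$ when $d=0$.

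**Lemma 1.** *Run the stopping rule of Definition 2 on independent signs with common mean $d\in[-1,1]$. Then:*

1. *$\mathbb EZ=d^2$.*
2. *On an event $H$ of probability at least $1-1/T$, the boundary condition fails for all $1\le t\le\min\{T,2\Lambda/d^2\}$, and $\tau\le\lceil18\Lambda/d^2\rceil$.*
3. *$\mathbb P(Z\ne0)\le2d^2+2/T$.*
4. *$\mathbb E\tau\le37\log(eT)$.*

*Proof.* Extend both walks to time $T$.

(1) A walk cannot change sign without visiting zero, so $Z=\xi_1\xi_1'\mathbf 1[S_\tau S'_\tau\ne0]$. Since $\mathbb E\xi_1\xi'_1=d^2$, it suffices to show that $\xi_1\xi_1'$ integrates to zero on $\{S_\tau S'_\tau=0\}$.

On $\{\tau=t,\ S_t=0\}$, negate $\xi_1,\dots,\xi_t$. This involution preserves the event, because the stopping rule depends only on the absolute values of the walks. It preserves probability, because the negated block contains equally many signs of each kind. It also negates $\xi_1\xi'_1$, so the integral over this event is zero.

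On $\{\tau=t,\ S_t\ne0,\ S'_t=0\}$, apply the same argument to the second walk. Summing over $t$ proves the claim.

(2) Let $H$ be the event that $|S_t-td|<\sqrt{2\Lambda t}$ for all $1\le t\le T$. Hoeffding's inequality gives $\mathbb P(H^c)\le2Te^{-\Lambda}=1/T$.

On $H$, the boundary condition implies $t|d|>\sqrt{2\Lambda t}$, that is, $t>2\Lambda/d^2$. Conversely, if $18\Lambda/d^2\le t\le T$, then $t|d|\ge3\sqrt{2\Lambda t}$, and the boundary condition holds on $H$.

(3) Let $A_t$ be the event that neither walk visits zero at times $1,\dots,t$. Bertrand's ballot theorem states that, given $S_t=a$, the probability that $S_1,\dots,S_t$ are all nonzero is $|a|/t$. By independence of the two walks,

$$
\mathbb P(A_t)=\Big(\frac{\mathbb E|S_t|}t\Big)^2\le\frac{\mathbb ES_t^2}{t^2}\le d^2+\frac1t.\tag{2}
$$

Put $t_1=\min\{T,\lceil2\Lambda/d^2\rceil\}$. By part 2, $H\cap\{Z\neq0\}\subseteq A_{t_1}$. Since $2\Lambda\ge1$, we have $1/t_1\le1/T+d^2$. Adding $\mathbb P(H^c)$ to the bound (2) gives the claim.

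(4) For $t<18\Lambda/d^2$, use $\mathbb P(\tau>t)\le\mathbb P(A_t)$ and (2). For the remaining $t<T$, part 2 gives $\mathbb P(\tau>t)\le1/T$. Hence

$$
\mathbb E\tau=1+\sum_{t=1}^{T-1}\mathbb P(\tau>t)\le1+18\Lambda+(1+\log T)+1\le16+37\log T.\qquad\square
$$

#### Main result: SVAML

*Proof of Proposition 1.* Given $(x,G)$, the signs are independent with mean $d=\mu_f(x)-G$, so Lemma 1 gives the three conditional statements. Since $\mathbb E[G\mid x]=\mu(x)$, we have $\mathbb Ed^2=\mathcal L(f)+\mathbb E(G-\mu(x))^2$. $\square$

### A.2 Main propositions: Section 4.2

#### Helper lemma

**Lemma 2.** *Suppose that, for every candidate, a loss $\ell\in[-1,1]$ satisfies $\mathbb E[\ell\mid x,G]=d^2$ and $\operatorname{Var}(\ell\mid x,G)\le Ad^2+B$, where $0\le A\le2$ and $B\ge0$. In the setting of Proposition 2, with probability at least $1-\delta$, any empirical minimizer satisfies*

$$
\mathcal L(\hat f)\le3\mathcal L^*+4\Gamma,\qquad\Gamma=\frac{8L}n+\sqrt{\frac{2(A\sigma^2+B)L}n}.
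$$

*Proof.* Put $W=\ell-(G-\mu(x))^2$. The subtracted term does not depend on $f$, so $\hat f$ also minimizes the empirical mean $\bar W_f$. We have $\mathbb EW=\mathcal L(f)$ and $|W-\mathbb EW|\le3$.

The conditional mean of $W$ is $(\mu_f-\mu)(\mu_f+\mu-2G)$, whose second moment is at most $4\mathcal L(f)$. The law of total variance gives

$$
\operatorname{Var}W\le4\mathcal L(f)+A(\mathcal L(f)+\sigma^2)+B\le6\mathcal L(f)+A\sigma^2+B.
$$

By Bernstein's inequality and a union bound, with probability at least $1-\delta$, every $f$ satisfies

$$
|\bar W_f-\mathcal L(f)|\le\sqrt{\frac{2L\operatorname{Var}W}n}+\frac{2L}n\le\frac{\mathcal L(f)}2+\Gamma.
$$

Here we used $\sqrt{12\mathcal L(f)L/n}\le\mathcal L(f)/2+6L/n$. Comparing $\hat f$ with a minimizer of $\mathcal L$ yields $\frac12\mathcal L(\hat f)-\Gamma\le\frac32\mathcal L^*+\Gamma$. $\square$

#### Main results: learning rates

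*Proof of Proposition 2.* (a) Write $Y_i-G=d+\zeta_i$ and $v=\operatorname{Var}(Y\mid x)$. The loss (1) lies in $[-1,1]$ and equals

$$
d^2+\frac{2d}k\sum_i\zeta_i+\frac1{k(k-1)}\sum_{i\ne j}\zeta_i\zeta_j.
$$

Given $(x,G)$, the two sums are centered and uncorrelated. The conditional variance is therefore $4d^2v/k+2v^2/(k(k-1))$. Apply Lemma 2 with $A=4s^2/k$ and $B=4s^4/k^2$.

(b) By Proposition 1, Lemma 2 applies with $A=2/R$ and $B=2/(Rn)$. Then $4\Gamma\le32L/n+8\sigma\sqrt{L/(nR)}+8\sqrt L/n$. The claim follows from $L\ge1$. $\square$

### A.3 Main propositions: the upper bound of Section 4.3

*Proof of Proposition 3(a).* Raising $\sigma$ and $s$ to at least $\sqrt\varepsilon$ changes $\Phi$ by at most a constant factor. We therefore assume $\sigma^2,s^2\ge\varepsilon$.

Put $w=\sigma+s$, $L=\log(16M)$ and $\Delta_f=\mu_f-\mu$. Fix a candidate $f^*$ with zero loss. If $\mathcal L(f)>\varepsilon$, then at least one of the regions

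$$
\text{I}:\ |\Delta_f|>2w,\qquad\text{II}:\ 5\sigma\le|\Delta_f|\le2w,\qquad\text{III}:\ |\Delta_f|<5\sigma
$$

contributes more than $\varepsilon/3$ to $\mathbb E\Delta_f^2$. We say that $f$ has the corresponding *type*. Each stage below handles one type and uses fresh environment rollouts.

**Stage 1.** Take $n_1=\lceil3L/\varepsilon\rceil$ environment rollouts, and draw one model rollout per candidate at each start state. Discard $f$ if $|Y-G|>w$ ever occurs.

This never discards $f^*$. In region I, we always have $|Y-G|\ge|\Delta_f|-w>w$. For a type I candidate, this region has probability greater than $\varepsilon/3$, because $|\Delta_f|\le1$. Such a candidate survives with probability at most $e^{-L}$.

**Stage 2.** If $\sigma\ge s$, region II is empty and we skip this stage. Otherwise put

$$
\varepsilon_0=\frac{\varepsilon}{18w^2},\qquad h=\frac\sigma{3w},\qquad T=\lceil\varepsilon_0^{-2}\rceil,\qquad t_h=\lfloor2\Lambda/h^2\rfloor,\qquad n_2=\lceil20L/\varepsilon_0\rceil.
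$$

Then $72\le1/\varepsilon_0\le72s^2/\varepsilon$ and $2\varepsilon_0\le h^2\le1/36$. Also $\Lambda\le\log(8\varepsilon_0^{-4})<1/\varepsilon_0$, so $t_h\le\Lambda/\varepsilon_0<T$.

For each candidate and each of $n_2$ environment rollouts, run SVAML with $Y-G$ replaced by $(Y-G)/(3w)$, clipped to $[-1,1]$. Interrupt the run after $t_h$ steps. Record an *alarm* if $\tau\le t_h$ and $Z\ne0$. Discard every candidate with at least $n_2\varepsilon_0/8$ alarms.

Condition on an environment rollout, and let $d$ be the mean of the signs.

- If $|d|\le h$, an alarm requires the boundary condition at a time at most $2\Lambda/d^2$. By Lemma 1, this has probability at most $1/T\le\varepsilon_0^2$.
- If $|d|\ge4h$, then on $H$ we have $\tau\le9\Lambda/(8h^2)+1\le t_h$. Since $\mathbb P(Z\ne0)\ge\mathbb EZ=d^2$, an alarm has probability at least $d^2-\varepsilon_0^2$.

No clipping occurs where $|\Delta_f|\le2w$. Hence $f^*$ has $|d|\le h$, while in region II

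$$
|d|\ge\frac{|\Delta_f|-\sigma}{3w}\ge\frac45\cdot\frac{|\Delta_f|}{3w}\ge4h.
$$

The alarm probability is thus at most $\varepsilon_0/72$ for $f^*$. For a type II candidate it is at least

$$
\frac{16}{25}\cdot\frac{\varepsilon}{27w^2}-\varepsilon_0^2=\frac{32}{75}\varepsilon_0-\varepsilon_0^2\ge0.4\,\varepsilon_0.
$$

A binomial variable $X$ with mean $\nu$ satisfies the Chernoff bounds $\mathbb P(X\le\nu/2)\le e^{-\nu/8}$ and $\mathbb P(X\ge a)\le(e\nu/a)^a$ for $a>\nu$. Therefore a type II candidate survives with probability at most $e^{-n_2\varepsilon_0/20}\le e^{-L}$. The candidate $f^*$ is discarded with probability at most $(e/9)^{n_2\varepsilon_0/8}\le e^{-L}$.

It remains to enforce a deterministic budget. For one candidate, the costs $X_i$ of the runs are independent, are at most $B_0=2\Lambda/\varepsilon_0$, and have mean at most $74\log(eT)$. Since $\mathbb Ee^{X_i/B_0}\le e^{2\mathbb EX_i/B_0}$, Markov's inequality gives, with probability at least $1-e^{-L}$,

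$$
\sum_iX_i\le148\,n_2\log(eT)+B_0L=O\!\Big(\frac{Ls^2}\varepsilon\log\Big(e+\frac{s^2}\varepsilon\Big)\Big).
$$

If a candidate would exceed this bound, the procedure stops and returns an arbitrary candidate.

**Stage 3.** Take $n_3=\lceil800\sigma^2L/\varepsilon\rceil$ environment rollouts, with $k=\lceil325s^2/\varepsilon\rceil$ model rollouts per candidate at each. Return the surviving candidate with the smallest average of $(\bar Y-G)^2$, or an arbitrary candidate if none survives.

Write $\eta=G-\mu(x)$ and $v=\bar Y-\mu(x)=\Delta_f+\zeta$. The same candidate minimizes the average $\bar W_f$ of

$$
W=(\bar Y-G)^2-\eta^2=v^2-2v\eta.
$$

Given $(x,\bar Y)$, the variable $\eta$ is centered and lies in $[-\sigma,\sigma]$. Hoeffding's lemma gives

$$
\mathbb Ee^{-W/(4\sigma^2)}\le\mathbb Ee^{-v^2/(8\sigma^2)},\qquad\mathbb Ee^{W/(4\sigma^2)}\le\mathbb Ee^{3v^2/(8\sigma^2)}.\tag{3}
$$

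For any $U\ge0$, we have $-\log\mathbb Ee^{-U}\ge\mathbb E(1-e^{-U})\ge\frac12\mathbb E\min\{U,1\}$. Markov's inequality and the first bound in (3) therefore give, with probability at least $1-e^{-L}$,

$$
\bar W_f\ge\tfrac14\mathbb E\min\{v^2,8\sigma^2\}-4\sigma^2L/n_3.
$$

In region III, $\min\{v^2,8\sigma^2\}\ge\frac8{25}\Delta_f^2-\zeta^2$, since $v^2\ge\Delta_f^2/2-\zeta^2$ and $8\sigma^2\ge\frac8{25}\Delta_f^2$. Also $\mathbb E\zeta^2\le s^2/k$. On the same event, a type III candidate thus has

$$
\bar W_f\ge\frac{2\varepsilon}{75}-\frac\varepsilon{1300}-\frac\varepsilon{200}>0.02\,\varepsilon.
$$

For $f^*$, the variable $v=\zeta$ is centered and sub-Gaussian with variance proxy $s^2/k$. Put $y=3s^2/(4k\sigma^2)\le1/2$. The standard bound for squares of sub-Gaussian variables gives $\mathbb Ee^{3v^2/(8\sigma^2)}\le(1-y)^{-1/2}\le e^y$. By Markov's inequality and the second bound in (3), with probability at least $1-e^{-L}$,

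$$
\bar W_{f^*}\le\frac{3s^2}k+\frac{4\sigma^2L}{n_3}<0.015\,\varepsilon.
$$

**Conclusion.** We have listed at most $4M$ failure events, each of probability at most $e^{-L}$. Their union has probability at most $1/4$. Outside it, $f^*$ survives, all candidates of types I and II are discarded, and $f^*$ beats all candidates of type III. Hence $\mathcal L(\hat f)\le\varepsilon$.

The procedure uses $n_1+n_2+n_3=O(L/\varepsilon)$ environment rollouts. The model budgets of the three stages are at most $O(L)$ times the three respective terms of $\Phi$. $\square$

### A.4 Main propositions: the lower bounds and Section 4.4

#### Helper lemmata

A *transcript* consists of all observations of a procedure and its internal randomness.

**Lemma 3 (Fano).** *Let $P_1,\dots,P_M,Q$ be laws of the transcript, with $P_f(\hat f=f)\ge2/3$ for all $f$. Then $\max_f\mathrm{KL}(P_f\|Q)\ge(\log M)/13$.*

*Proof.* The probabilities $Q(\hat f=f)$ average to $1/M$. Data processing and joint convexity bound the average divergence from below by the binary divergence $\mathrm{kl}(2/3,1/M)$. This exceeds $0.056$ for $M=2$, and it is at least $\frac23\log M-0.637$ for $M\ge3$. Both bounds are at least $(\log M)/13$. $\square$

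By the *bias* of a coin we mean the expectation of its sign. Suppose a coin has bias $u$ or $-u$ with equal probability. For $t$ flips with sum $D$, its likelihood ratio against a fair coin is

$$
\lambda_u=\tfrac12\prod_i(1+u\xi_i)+\tfrac12\prod_i(1-u\xi_i)=(1-u^2)^{t/2}\cosh(D\operatorname{artanh}u).\tag{4}
$$

We will use $\operatorname{artanh}u\le1.1u$ for $0\le u\le1/2$. The next lemma bounds the information that one coin provides, summed over all scales.

**Lemma 4.** *Consider an adaptive experiment with a bounded number of steps, in which each flip of a given coin is fair and independent of the past. Let $t$ be the total number of its flips. Let $\alpha_j=8\bar\varepsilon4^j$ with $\bar\varepsilon>0$, and suppose $\alpha_J\le1/2$. Then*

$$
\sum_{j=1}^J\mathbb E\big[-\log(1-\alpha_j+\alpha_j\lambda_{2^{-j}})\big]\le139\,\bar\varepsilon\,\mathbb Et.
$$

*Proof.* Fix $j$, and write $u=2^{-j}$, $\alpha=\alpha_j$ and $\lambda=\lambda_u$. The running value of $\lambda$ is a martingale, so $\mathbb E\lambda=1$. The $j$-th summand therefore equals $\mathbb E\psi(\alpha(\lambda-1))$, where $\psi(z)=z-\log(1+z)$. We have $\psi(z)\le z^2$ for $z\ge-1/2$ and $\psi(z)\le z$ for $z\ge0$. Splitting according to whether $\lambda\le2$ gives

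$$
\mathbb E\psi(\alpha(\lambda-1))\le\alpha^2\,\mathbb E|\lambda-1|+\alpha\,\mathbb E\big[\lambda\mathbf 1[\lambda>2]\big].\tag{5}
$$

By (4), $\lambda\ge(1-u^2)^t\ge1-tu^2$. Hence $\mathbb E|\lambda-1|=2\mathbb E(1-\lambda)_+\le2u^2\mathbb Et$. Since $\sum_j\alpha_j\le2/3$, the first terms in (5) sum to at most

$$
16\bar\varepsilon\,\mathbb Et\sum_j\alpha_j\le11\bar\varepsilon\,\mathbb Et.
$$

For the second term, let $D^*$ be the largest absolute value of the running sum of the flips. When the running ratio first exceeds $2$, it is at most $3$, because one flip multiplies it by at most $1+u$. At that time $|D|>1/u$, by (4) and $\cosh(1.1)<2$. Optional stopping at that time gives

$$
\mathbb E\big[\lambda\mathbf 1[\lambda>2]\big]\le3\,\mathbb P(D^*>2^j).
$$

The second terms in (5) therefore sum to at most

$$
24\bar\varepsilon\,\mathbb E\sum_{j\ge1}4^j\mathbf 1[2^j<D^*]\le32\bar\varepsilon\,\mathbb E(D^*)^2\le128\bar\varepsilon\,\mathbb Et.
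$$

The last step uses Doob's inequality $\mathbb E(D^*)^2\le4\mathbb ED^2$ and the identity $\mathbb ED^2=\mathbb Et$. $\square$

#### The hard instances

In all our instances, the environment and every model move in one step from a start state to an absorbing state with a label $z\in[0,1]$. That state has reward $(1-\gamma)z$ and value $\hat V=V_{\rm tar}=z$. For all $m\ge1$ and $b\ge0$, the variables $G$ and $Y$ equal the label reached, and the rest of the rollout reveals nothing more.

For each $f$, we give a possibly random instance in which $f$ has zero loss. We let $P_f$ be the law of the transcript, averaged over the instance.

Except in Step 1 below, $\rho$ is uniform on a finite set $\mathcal X_0$. In Steps 2–4 and in Proposition 4(b), the loss of every other candidate converges in probability to $2\varepsilon$ as $|\mathcal X_0|\to\infty$, by the law of large numbers. Choose $\mathcal X_0$ so large that, with probability at least $11/12$, all these losses exceed $\varepsilon$ and the $n$ observed start states are distinct.

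In these constructions we condition all transcript laws on distinctness, which is independent of the instance. An $\varepsilon$-accurate procedure then has $P_f(\hat f=f)\ge3/4-1/12=2/3$, so Lemma 3 applies.

#### Main results: adaptive procedures

*Proof of Proposition 3(b).*

**Step 1: environment rollouts.** Spread mass $4\varepsilon$ uniformly over the start states $x\in\{0,1\}^M$, where candidate $g$ deterministically reaches label $x_g$. Put the remaining mass on one state where all labels are $0$. Under $P_f$, the environment equals candidate $f$, so every other candidate has loss $2\varepsilon$.

Under $Q$, the environment instead produces independent fair bits on $\{0,1\}^M$. The candidates are the same under all these laws. Hence $\mathrm{KL}(P_f\|Q)=4\varepsilon n\log2$, and Lemma 3 gives $n=\Omega(\varepsilon^{-1}\log M)$.

**Step 2: the first term of $\Phi$.** Let the environment and candidate $f$ always reach label $0$. Every other candidate is deterministic. Its label at each start state is drawn once, independently, and equals $1$ with probability $2\varepsilon$ and $0$ otherwise. Under $Q$, candidate $f$ is also drawn in this way. Then

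$$
\mathrm{KL}(P_f\|Q)\le-N\log(1-2\varepsilon)\le4\varepsilon N,
$$

so $N=\Omega(\varepsilon^{-1}\log M)$.

The instances under $P_f$ in Steps 1 and 2 are noiseless, so these bounds hold for all $\sigma,s$. If $s^2<64\varepsilon$, then $\Phi=O(1/\varepsilon)$ and we are done.

From now on, assume $\bar\varepsilon=\varepsilon/s^2\le1/64$. Candidates use the labels $(1\pm s)/2$, so their noise is at most $s$. A candidate at a given state is then a coin, and bias $\theta$ corresponds to the mean label $(1+s\theta)/2$.

**Step 3: the second term.** Let the environment always reach label $1/2$, and let all coins of $f$ be fair. Put $J=\lfloor\log_4(1/(16\bar\varepsilon))\rfloor\ge1$ and $\alpha_j=8\bar\varepsilon4^j$, so that $\alpha_J\le1/2$.

Every other candidate independently draws a uniform scale $j\in\{1,\dots,J\}$. Given $j$, its biases are independent across states. They equal $2^{-j}$ and $-2^{-j}$ with probability $\alpha_j/2$ each, and $0$ otherwise. At every scale, the expected loss is $\alpha_js^24^{-j}/4=2\varepsilon$.

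Under $Q$, candidate $f$ is also drawn in this way. Let $Q_j$ be $Q$ conditioned on $f$ having scale $j$. The contributions of the other candidates and of the sampling rule cancel from the likelihood ratio, leaving

$$
\frac{dQ_j}{dP_f}=\prod_{x\in\mathcal X_0}\big(1-\alpha_j+\alpha_j\lambda_{2^{-j}}(x)\big).
$$

Here $\lambda_u(x)$ is (4), computed from the $t_x$ rollouts of $f$ at $x$. Convexity, Lemma 4 and $\sum_xt_x\le N$ give

$$
\mathrm{KL}(P_f\|Q)\le\frac1J\sum_{j=1}^J\mathrm{KL}(P_f\|Q_j)\le\frac{139\,\bar\varepsilon N}J.
$$

Since $J=\Omega(\log(e+s^2/\varepsilon))$, Lemma 3 gives the second term.

**Step 4: the third term.** If $\sigma^2<16\varepsilon$, this term is $O(1/\varepsilon)$ and Step 2 suffices. Otherwise put $u=2\sqrt\varepsilon/s\le1/4$ and $\beta=2\sqrt\varepsilon/\sigma\le1/2$.

Draw independent fair signs $\omega_{g,x}$, and give candidate $g$ the bias $u\omega_{g,x}$ at $x$. Under $P_f$, the environment reaches the labels $(1\pm\sigma)/2$ with bias $\beta\omega_{f,x}$. Then $\mu(x)=\mu_f(x)=1/2+\sqrt\varepsilon\,\omega_{f,x}$, and every other candidate has expected loss $2\varepsilon$. Under $Q$, the environment has bias zero.

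Because the observed start states are distinct, the environment data have the same law under $P_f$ and $Q$. Given any history, the signs $\omega_{g,x}$ remain independent under both laws.

Under $Q$, the posterior mean of $\omega_{g,x}$ is $\tanh(D\operatorname{artanh}u)$, where $D$ is the sum of that coin's flips. Under $P_f$ it is the same, unless $g=f$ and $x$ is an observed start state. In that case, the argument of $\tanh$ shifts by $\pm\operatorname{artanh}\beta$.

The conditional biases $\theta_P,\theta_Q$ of the next flip therefore agree for $g\ne f$. For $g=f$, they differ by at most $1.1u\beta$, and $|\theta_Q|\le u$. The conditional divergence is at most the $\chi^2$-divergence, which is

$$
\frac{(\theta_P-\theta_Q)^2}{1-\theta_Q^2}\le2u^2\beta^2.
$$

The chain rule gives $\mathrm{KL}(P_f\|Q)\le32N\varepsilon^2/(\sigma^2s^2)$, and Lemma 3 gives the third term.

The largest of the three terms is at least $\Phi/3$, which completes the proof. $\square$

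#### Main results: fixed-sample procedures

*Proof of Proposition 4.* (a) Let the environment and candidate $f$ reach labels $0$ and $1$ with equal probability. Let every other candidate be deterministic, with independent uniform labels in $\{0,1\}$ across states. Each of these candidates has loss exactly $1/4$.

If the observed start states are distinct, all observed labels are independent fair bits, whichever candidate is correct. The success probability, averaged over $f$ and the instance, is therefore at most $1/M+n^2/|\mathcal X_0|$. Take $|\mathcal X_0|\ge n^2/\eta$ and fix an instance whose success probability is at most this average.

(b) Use the environment and candidate $f$ of Step 3. Give every other candidate independent uniform biases in $\{u,-u\}$, with $u^2=8\bar\varepsilon\le1/8$. Its loss is exactly $2\varepsilon$. Under $Q$, candidate $f$ is also drawn in this way.

Let $\theta=\operatorname{artanh}u$, and let $D$ be a sum of $k$ fair signs. Then $\mathbb ED^2=k$ and $\mathbb ED^4\le3k^2$. Using (4) and $z^2/2-z^4/12\le\log\cosh z\le z^2/2$, we obtain

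$$
\mathrm{KL}(P_f\|Q)=n\big(k\log\cosh\theta-\mathbb E\log\cosh(D\theta)\big)\le\frac{nk^2\theta^4}4\le24\,nk^2\bar\varepsilon^2.
$$

Lemma 3 gives the claim.

(c) Proposition 3(b) gives the first and third terms of the lower bound. If $s^2<64\varepsilon$, the second term is $O(1/\varepsilon)$. Otherwise, multiply the bound in (b) by $n=\Omega(\varepsilon^{-1}\log M)$ and take square roots. This gives $nk=\Omega(s^2\varepsilon^{-3/2}\log M)$.

For the upper bound, apply Proposition 2(a) with $\delta=1/4$ and

$$
n=\lceil2500L/\varepsilon\rceil,\qquad k=2+\lceil s^2/\sqrt\varepsilon+\sigma^2s^2/\varepsilon\rceil.
$$

Both $\sigma s/\sqrt k$ and $s^2/k$ are at most $\sqrt\varepsilon$. With probability at least $3/4$, we therefore have $\mathcal L(\hat f)\le32\varepsilon/2500+24\varepsilon/50<\varepsilon$. The product $nk$ has the stated order. $\square$
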